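# Training trajectories, antipodal checkpoints and the limits of two-point averaging on convex losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging two checkpoints is the simplest way to reduce the noise of stochastic gradient descent (SGD). In the quadratic model of Sandler et al. (2023), at learning rates below the inverse curvature, it divides the stationary mean squared distance to the minimum by at most two. We determine how large this gain can be for general $L$-smooth, $\mu$-strongly convex mini-batch losses. We assume i.i.d. batches, no momentum and a constant learning rate $\lambda\le 1/L$. The largest possible gain is $\Theta(\kappa^{1/3})$, where $\kappa=L/\mu$, and our bounds match up to absolute constants for every learning rate and every lag between the checkpoints. In the extremal examples, which are high-dimensional and tailored to the learning rate and lag, bounded additive noise makes SGD circle the minimum. With additive Gaussian noise we obtain a gain of order $\kappa^{1/4}$. We also show that the largest number of coherent revolutions is $\Theta(\sqrt\kappa)$. If $\kappa$ is unrestricted, the time-rescaled autocorrelation of SGD can approximate any continuous correlation function on a bounded interval.

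## 1 Introduction

SGD with a constant learning rate keeps moving around the minimum, and averaging its iterates brings it closer (Ruppert, 1988; Polyak and Juditsky, 1992; Izmailov et al., 2018). Sandler, Zhmoginov, Vladymyrov and Miller (2023) found that two iterates already help considerably. In their explanation the trajectory travels on a sphere, and the midpoint of two distant iterates has half the squared radius. For a quadratic loss and iterates $\Delta$ steps apart, they compute the exact factor $(1+(1-\lambda h)^\Delta)/2$ in a direction of curvature $h$. This is at least $1/2$ when $\lambda h\le1$.

To do better, the two checkpoints would have to lie on opposite sides of the minimum. Momentum, overshooting and data reshuffling are known sources of such negative correlation. We ask how much of it remains possible when all three are absent and every mini-batch loss is strongly convex.

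**Contributions.** Call the *gain* the factor by which two-point averaging divides the stationary mean squared distance to the minimum. For i.i.d. $L$-smooth, $\mu$-strongly convex batch losses and $\lambda\le1/L$, we prove that the gain is at most
$$2+2\min\Big\{\sqrt{2\lambda L\Delta},\ \frac1{\lambda\mu\Delta}\Big\}\ \le\ 2+2(2\kappa)^{1/3}.$$

For every $\lambda,\mu,L,\Delta$ we construct a problem that attains the first bound up to an absolute constant. Its batch losses differ only by linear terms. When the gain is large, SGD follows a weakly damped rotation, and checkpoints half a period apart are nearly antipodal. Thus the factor two can be improved to order $\kappa^{1/3}$, and no further.

The construction also works with additive Gaussian noise, the noise model in the appendix of Sandler et al. There it gives a gain of order $\kappa^{1/4}$, which we do not claim is optimal.

Finally, we determine how many times the autocorrelation can oscillate. We also show that, when $\kappa$ is unrestricted, convexity imposes no constraint on its shape at long time scales. Table 1 summarizes the tight results.

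| Largest possible value of | Quadratic loss | Strongly convex losses |
|---|---|---|
| Gain at lag $\Delta$ | at most $2$ | $\Theta\big(1+\min\{\sqrt{\lambda L\Delta},\,1/(\lambda\mu\Delta)\}\big)$ |
| Gain at the best lag | at most $2$ | $\Theta(\kappa^{1/3})$ |
| Total variation of the autocorrelation | $1$ | $\Theta(\sqrt\kappa)$ |

*Table 1. Stationary SGD with i.i.d. batches and $\lambda\le1/L$, in unrestricted dimension.*

All results concern distance in weight space, as in the geometric argument of Sandler et al. We do not claim the same gains for the loss value or for trained networks.

**Paper organization.** Section 2 reviews earlier work. Section 3 proves the upper bounds on the gain and the oscillation. Section 4 gives the construction and its consequences, with one computation deferred to Appendix A. Section 5 lists open questions.

## 2 Related work

The stationary law of SGD has been studied through quadratic approximations (Mandt et al., 2017) and as the invariant law of a contracting Markov chain (Dieuleveut et al., 2020). Zhang et al. (2026) treat small-step limits at flat minima. Such limits fix the loss and let $\lambda\to0$. Our bounds are uniform over the class of losses, and our examples depend on $\lambda$.

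The link between averaging and learning rate decay was developed further by Tian et al. (2025) and Meterez et al. (2026). Recent minimax results on checkpoint averaging (arXiv:2612.34814) assume a quadratic loss. We know of no earlier sharp bound on the stationary two-point gain over strongly convex losses.

Chaudhari and Soatto (2018) argued that anisotropic noise produces limit cycles in deep networks. Circulating probability currents occur even for quadratic potentials (Filliger and Reimann, 2007), but there the autocorrelation that governs averaging stays nonnegative. Oscillation and anticorrelation are known with momentum (Kunin et al., 2021), large steps (Cohen et al., 2021) and sampling by epochs (Kühn and Rosenow, 2023).

Without noise, gradient trajectories of convex functions can spiral (Daniilidis et al., 2010). However, they are self-contracted: the distance to any later point of the trajectory is nonincreasing until that point is reached. This also holds for steps $\lambda\le1/L$ (Gupta et al., 2021), and it forbids the near-returns in our examples. Our total variation bound adapts the $O(\sqrt\kappa)$ path-length argument found in the latter work.

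The closest work in method is that of Goujaud et al. (2023). They construct cycles of the heavy-ball method using the interpolation theorem of Taylor et al. (2017), which we also use. Our rotation mechanism borrows the idea of turning at zero angular momentum (Shapere and Wilczek, 1989). The convexity step in Lemma 1 is a form of cyclic monotonicity (Rockafellar, 1966).

## 3 Observations on convex trajectories

**Setup.** The batches $\xi_t$ are i.i.d., and each batch loss $f_\xi:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth. We assume that $f_\xi(0)$ and $\|\nabla f_\xi(0)\|^2$ are integrable. The full loss $f=\mathbb Ef_\xi$ has minimizer $\theta^*$, and we assume $\mathbb E\|\nabla f_\xi(\theta^*)\|^2>0$. SGD is
$$\theta_{t+1}=\Psi_{\xi_t}(\theta_t),\qquad \Psi_\xi(\theta)=\theta-\lambda\nabla f_\xi(\theta).$$
Throughout, $\ell=\lambda L\le1$ and $m=\lambda\mu>0$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

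For $y=\theta-\theta'$ and $y^+=\Psi_\xi(\theta)-\Psi_\xi(\theta')$ we have the standard inequalities
$$\|y^+\|\le(1-m)\|y\|,\qquad \|y-y^+\|^2\le\ell\,(\|y\|^2-\|y^+\|^2).\tag{1}$$
The second follows from co-coercivity, $\langle y-y^+,y\rangle\ge\|y-y^+\|^2/\ell$. By the first, there is a unique square-integrable stationary trajectory $(\theta_t)_{t\in\mathbb Z}$, and $\theta_t$ is a function of the batches before time $t$. Let $\pi$ be the law of $\theta_0$. Define the autocorrelation and the gain by
$$\rho(k)=\frac{\mathbb E\langle\theta_0-\theta^*,\theta_k-\theta^*\rangle}{\mathbb E\|\theta_0-\theta^*\|^2},\qquad
G(\Delta)=\frac{\mathbb E\|\theta_0-\theta^*\|^2}{\mathbb E\|\frac{\theta_0+\theta_\Delta}2-\theta^*\|^2}=\frac2{1+\rho(\Delta)}.$$

**When two is the limit.** If $f$ is quadratic with Hessian $H$, then $\mathbb E[\theta_k-\theta^*\mid\theta_0]=(I-\lambda H)^k(\theta_0-\theta^*)$. Hence $\rho$ decreases from $1$ to $0$, and $G\le2$. In dimension one, each $\Psi_\xi$ is nondecreasing. Then $\mathbb E[\theta_k\mid\theta_0]$ is nondecreasing in $\theta_0$, which again gives $\rho\ge0$ (Daley, 1968).

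**Side-trips.** Sandler et al. measure distances between runs that branch from a common point. The following inequality between two such distances is the source of our main bound.

**Lemma 1.** *Let $\theta'_\Delta$ result from $\Delta$ steps started at $\theta_0$ with fresh independent batches. Then*
$$\mathbb E\|\theta_\Delta-\theta_0\|^2\le\big(1+\sqrt{2\ell\Delta}\big)\,\mathbb E\|\theta_\Delta-\theta'_\Delta\|^2.$$

**Proof.** Translate so that $\mathbb E\theta_0=0$. Let $\Phi_k=\Psi_{\xi_{k-1}}\circ\dots\circ\Psi_{\xi_0}$ and $\mathcal G=\sigma(\xi_0,\xi_1,\dots)$. The iterates $\theta_t$ with $t\le0$ are independent of $\mathcal G$. We replay the same future batches from an earlier checkpoint, and set
$$M_k=\int\Phi_k\,d\pi,\qquad A_k=\Phi_k(\theta_0)-M_k,\qquad B_k=\Phi_k(\theta_{-k})-M_k.$$
Given $\mathcal G$, the vectors $A_k$ and $B_k$ have the same law and mean zero. Also $A_0=\theta_0$ and $\mathbb EM_k=0$. Put
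$$V_k=\mathbb E\|A_k\|^2,\qquad P_k=\mathbb E\big\|\mathbb E[\theta_k\mid\theta_0]\big\|^2,\qquad R_k=\mathbb E\langle\theta_0,\theta_k\rangle=\mathbb E\langle A_0,A_k\rangle.$$

Apply (1) to $\Phi_k(\theta)$ and $\Phi_k(\theta')$, where $\theta,\theta'$ are independent draws from $\pi$, and take expectations. This gives
$$V_{k+1}\le(1-m)^2V_k,\qquad \mathbb E\|A_k-A_{k+1}\|^2\le\ell\,(V_k-V_{k+1}).\tag{2}$$

Since $\mathbb E[A_k\mid\theta_0]=\mathbb E[\theta_k\mid\theta_0]$, Jensen's inequality gives $P_k\le V_k$. Together with the Markov property and stationarity, it also shows that $P_k$ is nonincreasing. Given $\theta_{-k}$, the points $\theta_0$ and $\Phi_k(\theta_{-k})$ are i.i.d., so $\mathbb E\langle A_0,B_k\rangle=P_k$. Thus, for $k\le\Delta$,
$$\mathbb E\|A_0-B_k\|^2=V_0+V_k-2P_k\le2(V_0-P_\Delta).\tag{3}$$

Both $\theta_k$ and $\Phi_k(\theta_{-k})$ have law $\pi$ and are independent of $\xi_k$. Their expected losses on batch $\xi_k$ are therefore equal, and convexity gives
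$$\mathbb E\langle\nabla f_{\xi_k}(\theta_k),B_k-A_k\rangle\le0.$$
Now $\lambda\nabla f_{\xi_k}(\theta_k)=(A_k-A_{k+1})+(M_k-M_{k+1})$. The second term is $\mathcal G$-measurable, so it contributes nothing to this expectation. Using (2) and $\ell\le1$,
$$\mathbb E\langle A_k-A_{k+1},B_k\rangle\le\mathbb E\langle A_k-A_{k+1},A_k\rangle=\tfrac12\big(V_k-V_{k+1}+\mathbb E\|A_k-A_{k+1}\|^2\big)\le V_k-V_{k+1}.\tag{4}$$

Write $A_0=B_k+(A_0-B_k)$ and sum over $k$. By (2), (3), (4) and Cauchy–Schwarz,
$$\begin{aligned}V_0-R_\Delta&=\sum_{k<\Delta}\mathbb E\langle A_k-A_{k+1},A_0\rangle\\&\le V_0-V_\Delta+\sqrt{\ell(V_0-V_\Delta)}\sqrt{2\Delta(V_0-P_\Delta)}\\&\le\big(1+\sqrt{2\ell\Delta}\big)(V_0-P_\Delta).\end{aligned}\tag{5}$$
The two expectations in the lemma equal $2(V_0-R_\Delta)$ and $2(V_0-P_\Delta)$. ∎

**Theorem 1.** *For every problem in the setup above and every $\Delta\ge1$,*
$$G(\Delta)\le2+2\min\Big\{\sqrt{2\ell\Delta},\frac1{m\Delta}\Big\}\le2+2(2\kappa)^{1/3}.$$
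*Moreover, $\sum_{k\ge0}|\rho(k+1)-\rho(k)|\le2\sqrt\kappa$.*

**Proof.** We have $V_0>0$, since otherwise all batch gradients would vanish at $\theta^*$. Let $\bar\rho(k)=R_k/V_0$. The bias–variance decomposition gives $\rho=\beta+(1-\beta)\bar\rho$ for a constant $\beta\in[0,1)$. It therefore suffices to prove both claims with $\bar\rho$ in place of $\rho$.

By (2), $|\bar\rho(\Delta)|\le(1-m)^\Delta\le1/(1+m\Delta)$. Hence $1/(1+\bar\rho(\Delta))\le1+1/(m\Delta)$.

Cauchy–Schwarz gives $R_\Delta^2\le V_0P_\Delta$, so (5) implies
$$1-\bar\rho(\Delta)\le\big(1+\sqrt{2\ell\Delta}\big)\big(1-\bar\rho(\Delta)^2\big).$$
Hence $1/(1+\bar\rho(\Delta))\le1+\sqrt{2\ell\Delta}$. The bound in terms of $\kappa$ follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$.

Finally, (2) gives $V_k-V_{k+1}\ge mV_k$, and therefore
$$|R_k-R_{k+1}|\le\sqrt{V_0\ell(V_k-V_{k+1})}\le2\sqrt{\kappa V_0}\,\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big).$$
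Summing over $k$ proves the last claim. ∎

## 4 Analytical model of a rotating trajectory

Our examples have *additive noise*:
$$\theta_{t+1}=\theta_t-\lambda\nabla f(\theta_t)+\Lambda e_t,$$
where $\Lambda$ is a fixed linear map and the $e_t\in\mathbb R^n$ are i.i.d. This is SGD on the batch losses $f(\theta)-\langle\Lambda e,\theta\rangle/\lambda$. We use two kinds of noise.

- *Coordinate noise:* $e_t$ is uniform on the $2n$ signed standard basis vectors, so the problem is a finite sum.
- *Gaussian noise:* $e_t\sim\mathcal N(0,I/n)$.

The idea is that of a reaction wheel. Gradient steps on a rotation-invariant loss carry no angular momentum. A heavy component can nevertheless turn slowly if a light component spins quickly in the opposite direction, and batch noise can keep the light component going. We first write down this motion and then find a convex loss that produces it.

**The target trajectory.** Fix a frequency $\omega$, a damping rate $0<\delta\le\omega$ and a faster rate $\alpha$. Set
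$$\zeta=(1-\delta)e^{i\omega},\qquad\sigma^2=1-|\zeta|^2,\qquad r=1-\alpha,\qquad\alpha_j=1-r^j\quad(j=1,2,3).$$
Let $x_t\in\mathbb C^n$ and $h_t=(h_t^1,h_t^2,h_t^3)\in(\mathbb R^n)^3$ be the stationary solutions of
$$x_{t+1}=\zeta x_t+\sigma e_t,\qquad h^j_{t+1}=r^jh_t^j+\sqrt\alpha\,e_t.$$
Complex inner products are conjugate-linear in the first argument. We regard complex spaces as real Euclidean spaces with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. Then
$$\mathbb E\operatorname{Re}\langle x_0,x_k\rangle=(1-\delta)^k\cos\omega k.\tag{6}$$

Let $b>0$ and let $W$ be a positive definite $3\times3$ matrix, both to be chosen. Put $(\nu_1,\nu_2,\nu_3)=\sqrt b\,(1,\,i-1,\,-i)$ and
$$v=\sum_j\nu_jh^j,\qquad v^+=\sum_j\nu_jr^jh^j,\qquad u=v-\zeta v^+.$$
To a state $(x,h)$ we assign a weight vector and a desired gradient step:
$$\Theta(x,h)=\big(x,\ v\otimes x,\ W^{1/2}h\big),\qquad g(x,h)=\big((1-\zeta)x,\ u\otimes x,\ W^{1/2}\operatorname{diag}(\alpha_j)h\big).$$
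The $3\times3$ matrices act on the index $j$. The block $v\otimes x$ is the wheel.

Because $\sum_j\nu_j=0$, we have $v_{t+1}=v_t^+$. Hence $\Theta_t=\Theta(x_t,h_t)$ and $g_t=g(x_t,h_t)$ satisfy
$$\Theta_{t+1}=\Theta_t-g_t+\Lambda e_t+\eta_t,\tag{7}$$
where
$$\Lambda e=\big(\sigma e,\ 0,\ \sqrt\alpha\,W^{1/2}(e,e,e)\big),\qquad \eta_t=(0,\ \sigma v_t^+\otimes e_t,\ 0).$$

**Compatibility with convexity.** In high dimension, recent noise vectors are nearly orthonormal. A *frame* is an orthonormal family $q_0,\dots,q_{T-1}\in\mathbb R^n$. For coordinate noise we also require each $q_s$ to be a signed basis vector. A frame defines the *ideal state*
$$x=\sigma\sum_{s<T}\zeta^sq_s,\qquad h^j=\sqrt\alpha\sum_{s<T}r^{js}q_s.$$
Set $K=1$ for coordinate noise and $K=\omega/\delta$ for Gaussian noise.

**Lemma 2** (proved in Appendix A). *There are absolute constants $c_0>0$ and $C_0\ge1$ with the following property. Suppose $\delta\le\omega\le c_0\alpha$ and $\alpha\le c_0$. For all sufficiently large $T$ one can choose $b$ and $W$, independently of $n$, with $b+\|W\|\le C_0K\omega/\alpha$, so that any two ideal states satisfy*
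$$\|\Theta-\Theta'\|^2\le\frac{C_0}\delta S,\qquad\|g-g'\|^2\le\frac{C_0\alpha\omega}\delta S,\qquad\text{where }S=\operatorname{Re}\langle g,\Theta-\Theta'\rangle.$$

We combine this with the following theorem of Taylor et al. (2017, Theorem 4). For $0\le m_*<\ell$, finitely many triples $(\theta_i,g_i,F_i)$ are the points, gradients and values of an $m_*$-strongly convex, $\ell$-smooth function if and only if, for all $i,j$,
$$F_j-F_i-\langle g_i,\theta_j-\theta_i\rangle\ge\frac{m_*}2\|\theta_i-\theta_j\|^2+\frac{\|g_i-g_j-m_*(\theta_i-\theta_j)\|^2}{2(\ell-m_*)}.\tag{8}$$
The statement extends to compact sets of triples, by taking increasingly dense finite subsets and applying Arzelà–Ascoli. If $m_*\le\ell/2$, the right side of (8) is at most $2m_*\|\theta_i-\theta_j\|^2+2\|g_i-g_j\|^2/\ell$.

**Theorem 2.** *There are absolute constants $c_*,\varepsilon_*>0$ with the following property. Let $\ell=\lambda L\le1$ and $0<\delta\le\omega$, choose either kind of noise, and suppose that*
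$$\varepsilon:=\frac{K\omega^2}{\ell\delta}\le\varepsilon_*.$$
*Then there is a finite-dimensional problem with that kind of additive noise whose loss is $L$-smooth and $(c_*\delta/\lambda)$-strongly convex, has minimizer $0$, and satisfies*
$$\mathbb E\|\theta_t-(x_t,0,0)\|^2\le C\varepsilon.$$
*In particular, $|\rho(k)-(1-\delta)^k\cos\omega k|\le C\sqrt\varepsilon$ for all $k\ge0$.*

**Proof.** Take $c_*=1/(4C_0)$, $m_*=c_*\delta$ and $\alpha=\min\{c_0,c_*\}\,\ell\delta/\omega$. Then $\alpha\le c_0$ and $K\omega/\alpha\le C\varepsilon$. For small $\varepsilon_*$, Lemma 2 applies and gives $b+\|W\|\le C\varepsilon$. Also $m_*\le\delta\le\varepsilon\ell\le\ell/2$. Any two ideal states satisfy
$$\operatorname{Re}\langle g,\Theta-\Theta'\rangle\ge2m_*\|\Theta-\Theta'\|^2+\frac2\ell\|g-g'\|^2.\tag{9}$$

*The loss.* Let $n\ge2T$. The number $F_0=\frac12\operatorname{Re}\langle g,\Theta\rangle$ is the same for all frames. Applying (9) to two mutually orthogonal frames gives
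$$F_0\ge2m_*\|\Theta\|^2+\frac2\ell\|g\|^2.\tag{10}$$
Consider the triples $(\Theta,g,F_0)$ of all ideal states, together with $(0,0,0)$. Condition (8) follows from (9) for two ideal states. It follows from (10), in both orders, for an ideal state and the origin. Let $F$ interpolate these triples and put $f=F/\lambda$. This loss has the required curvature bounds and minimizer.

*The target is close to ideal states.* Expand $(x_t,h_t)$ as a series in $e_{t-1},e_{t-2},\dots$. The terms beyond the first $T$ tend to zero in $L^4$ as $T\to\infty$, uniformly in $n$.

For fixed $T$, the vectors $e_{t-1},\dots,e_{t-T}$ are within $o(1)$ of a frame in $L^4$ as $n\to\infty$. Indeed, with coordinate noise they form a frame with probability at least $1-T^2/n$. With Gaussian noise their Gram matrix tends to the identity in probability and their norms have bounded eighth moments, so Gram–Schmidt supplies the frame.

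The maps $\Theta$ and $g$ consist of linear and bilinear terms whose norms are bounded independently of $n$ and $T$. Moreover, $\nabla F$ is $1$-Lipschitz, and $\nabla F(\Theta)=g$ at ideal states. Taking $T$ large and then $n$ large therefore makes
$$\tau^2:=\mathbb E\|\nabla F(\Theta_t)-g_t\|^2\le m_*^2\varepsilon.$$
Ideal states have $\|x\|,\|h^j\|\le1$, so their last two blocks have squared norm at most $C(b+\|W\|)$. The same approximation thus ensures
$$\mathbb E\|\Theta_t-(x_t,0,0)\|^2\le C\varepsilon.\tag{11}$$

*SGD follows the target.* Drive stationary SGD with the same $e_t$. Subtracting (7) from its update cancels $\Lambda e_t$:
$$\theta_{t+1}-\Theta_{t+1}=\big[(I-\nabla F)(\theta_t)-(I-\nabla F)(\Theta_t)\big]+\big[g_t-\nabla F(\Theta_t)\big]-\eta_t.$$
The two brackets depend only on noise before time $t$. The last term has conditional mean zero, and $\mathbb E\|\eta_t\|^2=\sigma^2\mathbb E\|v_t^+\|^2\le C\delta b$. The quantity $s^2=\mathbb E\|\theta_t-\Theta_t\|^2$ is finite and independent of $t$. By (1) and convexity of the square,
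$$s^2\le\big((1-m_*)s+\tau\big)^2+C\delta b\le(1-m_*)s^2+\tau^2/m_*+C\delta b.$$
Hence $s^2\le C\varepsilon$. Together with (11) this proves the first claim, and (6) gives the second. ∎

The Gaussian noise in this example has singular covariance. Adding a small independent isotropic Gaussian term makes the covariance invertible and, by (1), changes the trajectory arbitrarily little in mean square.

**Weight averaging: the largest gain.** We now place the checkpoints half a revolution apart.

**Theorem 3.** *For all $0<\mu\le L$, $0<\lambda\le1/L$ and $\Delta\ge1$, there is a $\mu$-strongly convex, $L$-smooth problem with coordinate noise such that*
$$G(\Delta)\ge c\min\{(\ell\Delta)^{1/2},\,1/(m\Delta)\}.$$
*There is also one with Gaussian noise such that*
$$G(\Delta)\ge c\min\{(\ell\Delta)^{1/3},\,1/(m\Delta)\}.$$
*For suitable $\Delta$, these gains are at least $c\kappa^{1/3}$ and $c\kappa^{1/4}$ respectively.*

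**Proof.** Let $a=1/2$ for coordinate noise and $a=1/3$ for Gaussian noise, and put $\gamma=(\ell\Delta)^{-a}+m\Delta/c_*$. We must obtain $G(\Delta)\ge c/\gamma$. Every problem has $G\ge1$, so we may assume that $\gamma$ is below a small absolute constant.

Take $\omega=\pi/\Delta$ and $\delta=\gamma/\Delta$. Then $\delta\le\omega$ and $c_*\delta\ge m$. In the two cases,
$$\varepsilon=\frac{\pi^2}{\ell\Delta\gamma}\le\pi^2\gamma\qquad\text{and}\qquad\varepsilon=\frac{\pi^3}{\ell\Delta\gamma^2}\le\pi^3\gamma.$$
So Theorem 2 applies. By (6),
$$\mathbb E\Big\|\frac{x_0+x_\Delta}2\Big\|^2=\frac{1-(1-\delta)^\Delta}2\le\frac\gamma2.$$
Therefore $\mathbb E\|(\theta_0+\theta_\Delta)/2\|^2\le C\gamma$, while $\mathbb E\|\theta_0\|^2\ge1/4$. For the last claim take $\Delta=\lceil\kappa^{2/3}/\ell\rceil$ or $\Delta=\lceil\kappa^{3/4}/\ell\rceil$. ∎

**The number of revolutions.** By Theorem 1, $\rho$ can swing between $1/2$ and $-1/2$ at most $2\sqrt\kappa$ times. This order is attained.

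**Theorem 4.** *For all $0<\mu\le L$ and $0<\lambda\le1/L$, there are a $\mu$-strongly convex, $L$-smooth problem with coordinate noise and a lag $\Delta$ such that $(-1)^j\rho(j\Delta)\ge1/2$ for all integers $0\le j\le c\sqrt\kappa$.*

**Proof.** We may assume that $\kappa$ is large, since otherwise a small $c$ leaves only $j=0$. Take $\delta=m/c_*$, $\Delta=\lceil A/\sqrt{\ell m}\rceil$ and $\omega=\pi/\Delta$. Then $\varepsilon\le C/A^2$. Choose the absolute constant $A\ge1$ so that $\varepsilon\le\varepsilon_*$ and the autocorrelation error in Theorem 2 is at most $1/4$. Since $\delta\Delta\le2A/(c_*\sqrt\kappa)$, we have $\delta\le\omega$, and $(1-\delta)^{j\Delta}\ge3/4$ for $j\le c\sqrt\kappa$. ∎

**Weight averaging: arbitrary kernels.** Averaging with weights $w_j$ that sum to one multiplies the mean squared distance by $\sum_{j,k}w_jw_k\rho(|t_j-t_k|)$. Sandler et al. evaluate such averages for quadratic losses, where $\rho$ is a mixture of decaying exponentials. Every autocorrelation is positive definite. At long time scales, convexity adds no further restriction.

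**Theorem 5.** *Let $\varphi:\mathbb R\to\mathbb R$ be continuous and positive definite, with $\varphi(0)=1$. Fix $\lambda\le1/L$ and $s_0,\eta>0$. For all sufficiently large $N$, there is an $L$-smooth, strongly convex problem with additive Gaussian noise such that*
$$|\rho(k)-\varphi(k/N)|\le\eta\qquad(0\le k\le s_0N).$$
*Its dimension and condition number may depend on all these parameters.*

**Proof.** By Bochner's theorem, $\varphi$ is within $\eta/2$ on $[0,s_0]$ of a finite convex combination $\sum_jp_j\cos(\omega_js)$ with all $p_j,\omega_j>0$. Fix $0<\gamma\le\min_j\omega_j$ with $\gamma s_0\le\eta/4$. Apply Theorem 2 with $\omega=\omega_j/N$ and $\delta=\gamma/N$. Here $\varepsilon=\omega_j^3/(\ell\gamma^2N)\to0$. For large $N$, the resulting autocorrelation $\rho_j(k)$ is within $\eta/2$ of $\cos(\omega_jk/N)$ on the stated range.

Replacing $f(\theta)$ by $a^2f(\theta/a)$ and $\Lambda$ by $a\Lambda$ multiplies the trajectory by $a$ and preserves the curvature bounds. Rescale problem $j$ so that $\mathbb E\|\theta_0\|^2=p_j$. The direct sum of these problems, with independent noise, has autocorrelation $\sum_jp_j\rho_j$. ∎

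## 5 Open questions and conclusions

For strongly convex smooth batch losses, i.i.d. sampling and $\lambda\le1/L$, the stationary gain of two-point averaging can reach order $\kappa^{1/3}$ and cannot exceed it. Batch noise alone can sustain a coherent rotation around the minimum.

Three questions remain open.

1. For additive Gaussian noise, the largest gain lies between orders $\kappa^{1/4}$ and $\kappa^{1/3}$. We have not determined its exponent.
2. Dimension one permits no gain above two, while our examples use many dimensions. We do not know the smallest dimension that permits unbounded gain.
3. Theorem 1 concerns two checkpoints. The best dependence on $\kappa$ for a larger fixed number of checkpoints may be different.

# Supplementary materials

## A Proof of Lemma 2

Fix two frames, and mark quantities computed from the second with a prime. Write
$$[y_1,y_2]=\langle y_1,y_2-y_2'\rangle,\qquad X=\|x-x'\|,\qquad D^2=\sum_j\|h^j-h^{j\prime}\|^2.$$
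All inner products among $x,h^1,h^2,h^3$ are independent of the frame, with $\chi:=\|x\|^2\le1$ and $\|h^j\|\le1$. Consequently,
$$\operatorname{Re}[x,x]=\tfrac12X^2,\qquad[h^j,h^k]+[h^k,h^j]=\langle h^j-h^{j\prime},h^k-h^{k\prime}\rangle.\tag{12}$$

The wheel contributes to $S$ the real part of
$$\langle u,v\rangle\chi-\big(\langle u,v\rangle-[u,v]\big)\big(\chi-[x,x]\big).$$
Adding the other two blocks gives $S=S_1+S_2-S_3$, where
$$S_1=\operatorname{Re}\big(\Xi\,[x,x]\big),\qquad S_2=\chi\operatorname{Re}[u,v]+\sum_{j,k}\alpha_jW_{jk}[h^j,h^k],\qquad S_3=\operatorname{Re}\big([u,v][x,x]\big),$$
and
$$\Xi=1-\bar\zeta+\langle u,v\rangle=1+\|v\|^2-\bar\zeta\big(1+\langle v^+,v\rangle\big).$$

### A.1 Choosing the size of the wheel

We choose $b$ to make $\Xi$ real. Let $p(z)=z(1-z)(1+iz)=z+(i-1)z^2-iz^3$ and $z_s=r^s$. Then
$$v=\sqrt{b\alpha}\sum_{s<T}p(z_s)q_s,\qquad v^+=\sqrt{b\alpha}\sum_{s<T}p(rz_s)q_s.$$
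For real $z$,
$$\overline{p(rz)}\,p(z)=rz^2(1-z)(1-rz)(1+rz^2+i\alpha z).$$
Using $\alpha z_s=z_s-z_{s+1}$, we get $\langle v^+,v\rangle=b(J_0+i\alpha J_1)$, where $0\le J_0\le2$ and
$$J_1=r\sum_{s<T}(z_s-z_{s+1})\,z_s^2(1-z_s)(1-rz_s).$$
This Riemann sum differs from $\int_0^1z^2(1-z)^2dz=1/30$ by $O(\alpha+r^T)$. Thus $J_1\ge1/60$ for small $c_0$ and large $T$. Set
$$b=\frac{\tan\omega}{\alpha J_1-J_0\tan\omega}.$$
Since $\omega\le c_0\alpha$, taking $c_0\le1/480$ gives $0<b\le240\,\omega/\alpha\le1$. With this choice $1+\langle v^+,v\rangle$ has argument $\omega$, so
$$\Xi=1+\|v\|^2-(1-\delta)\,\big|1+\langle v^+,v\rangle\big|.$$
Because $p(1)=0$, we have $\|v^+\|^2=\|v\|^2+b\alpha|p(r^T)|^2$. In particular $|\langle v^+,v\rangle|\le\|v^+\|^2$. Hence $\Xi\ge\delta-|p(r^T)|^2\ge\delta/2$ for large $T$, and (12) gives
$$S_1\ge\tfrac14\delta X^2.\tag{13}$$

### A.2 Choosing the matrix $W$

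Write $u=\sum_ju_jh^j$, where $u_j=\nu_j(1-\zeta r^j)$. Since $|1-\zeta|\le2\omega$ and $\alpha\le\alpha_j\le3\alpha$,
$$|\nu_j|\le C\sqrt b,\qquad|u_j|\le C\alpha\sqrt b,\qquad|\bar u_j\nu_k|\le C\omega.\tag{14}$$
The numbers $[h^j,h^k]$ are real. With $U_{jk}=\chi\operatorname{Re}(\bar u_j\nu_k)$ we therefore have
$$S_2=\sum_{j,k}N_{jk}[h^j,h^k],\qquad N_{jk}=U_{jk}+\alpha_jW_{jk}.$$
Define a symmetric matrix $W$ by
$$W_{jk}=\frac{U_{kj}-U_{jk}}{\alpha_j-\alpha_k}\quad(j\ne k),\qquad W_{jj}=w:=C_1K\omega/\alpha,$$
where $C_1$ is a large absolute constant. The constants $C$ below do not depend on $C_1$.

As $|\alpha_j-\alpha_k|\ge\alpha/4$, the off-diagonal entries of $W$ have absolute value at most $C\omega/\alpha$. For large $C_1$, the matrix $W$ is positive definite, $\|W\|\le2w$ and $b\le w$.

The off-diagonal entries were chosen to make $N$ symmetric. Also $N\succeq(\alpha w-C\omega)I$. By (12),
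$$S_2=\tfrac12\sum_{j,k}N_{jk}\langle h^j-h^{j\prime},h^k-h^{k\prime}\rangle\ge\tfrac12(\alpha w-C\omega)D^2.\tag{15}$$

### A.3 The cross term

We claim that
$$|S_3|\le\tfrac18\delta X^2+CK\omega D^2.\tag{16}$$
This is the only estimate that differs between the two kinds of noise.

*Gaussian noise.* Cauchy–Schwarz and (14) give $|[u,v]|\le C\omega D$ and $|[x,x]|\le X$. Thus
$$|S_3|\le C\omega DX\le\tfrac18\delta X^2+C(\omega^2/\delta)D^2,$$
which is (16).

*Coordinate noise.* Let $y=h^1/\sqrt\alpha\in[-1,1]^n$ and $\phi_j(t)=\operatorname{sign}(t)|t|^j$. Coordinate $a$ of $h^j$ is $\sqrt\alpha\,\phi_j(y_a)$. The vector $y'$ is a signed permutation of $y$, and $\phi_j\phi_k'$ has the even antiderivative $k|t|^{j+k}/(j+k)$. Therefore
$$\sum_a\int_{y'_a}^{y_a}\phi_j(t)\phi_k'(t)\,dt=0.$$
Subtracting $\alpha$ times this identity from the definition of $[h^j,h^k]$ gives
$$[h^j,h^k]=\alpha\sum_a\int_{y'_a}^{y_a}\big(\phi_j(y_a)-\phi_j(t)\big)\phi_k'(t)\,dt.$$
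Each $\phi_j$ is $3$-Lipschitz on $[-1,1]$, so $|[h^j,h^k]|\le\frac92\alpha\|y-y'\|^2\le\frac92D^2$. By (14), $|[u,v]|\le C\omega D^2$. Since $|[x,x]|\le2$, inequality (16) follows with $K=1$.

### A.4 Combining the estimates

For large $C_1$, inequalities (13), (15) and (16) give
$$S\ge\tfrac18\delta X^2+\tfrac14\alpha wD^2.\tag{17}$$
By (14),
$$\|v\otimes x-v'\otimes x'\|\le C\sqrt b\,(X+D),\qquad\|u\otimes x-u'\otimes x'\|\le C\alpha\sqrt b\,(X+D).$$
Using $b\le\min\{1,w\}$, $\alpha b\le C\omega$, $\|W\|\le2w$ and $\omega\le\alpha$, we obtain
$$\|\Theta-\Theta'\|^2\le C(X^2+wD^2),\qquad\|g-g'\|^2\le C(\alpha\omega X^2+\alpha^2wD^2).$$
Since $\delta\le\omega\le\alpha$, comparison with (17) proves both inequalities of the lemma. Finally, $b+\|W\|\le3w=3C_1K\omega/\alpha$. ∎
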